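# Minimax Estimation of SDF Loadings via Forward Selection Fama-MacBeth Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $\ell_2$ rate of the forward selection Fama-MacBeth estimator does not involve the number $s$ of priced factors. Under the assumptions of Borri, Chetverikov, Liu, and Tsyvinski (2025), the rate is $\sqrt{\log(Np)/T}$ rather than $\sqrt{s\log^2(NTp)/T}$. It is $1/\sqrt T$ if long-run variances are bounded and the dimensions grow polynomially. We also prove that many factors cannot all be strong, and we derive the minimax rates when factor strength vanishes. A pivoted version of forward selection attains these rates, and it remains consistent in models where the original procedure fails at every stopping time.

## 1 Introduction

Hundreds of factors compete to explain expected returns. Finding those that enter the stochastic discount factor (SDF) means estimating a model that may have more parameters than time periods. Borri, Chetverikov, Liu, and Tsyvinski (2025), henceforth BCLT, do this by repeatedly adding the factor that most improves the fit of the Fama-MacBeth cross-sectional regression. Their main theorem gives a rate for the estimated SDF loadings with $N$ assets, $T$ periods, and $p$ candidate factors, of which $s$ are important. That rate is slower than the usual Lasso rate by a logarithmic factor, and they leave open whether the cause is the proof or the algorithm.

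In this paper, we show that the cause is the proof and that the loss is larger than a logarithm. For their estimator, we obtain the following rates.

| | $\ell_2$ error | $\ell_1$ error |
|---|---|---|
| BCLT, Theorem 1 | $\sqrt{s\log^2(NTp)/T}$ | $\sqrt{s^2\log^3(NTp)/T}$ |
| This paper, same assumptions | $\sqrt{\log(Np)/T}$ | $\sqrt{s\log T\log(Np)/T}$ |
| Adding bounded long-run variances and $Np\le T^{O(1)}$ | $1/\sqrt T$ | $\sqrt{s\log T/T}$ |

The reason is that the cross-sectional regression is almost noiseless. Its disturbance is essentially the sample pricing error of the true SDF, whose root mean square is of order $T^{-1/2}$ regardless of $p$. The cost of fitting noise is therefore bounded independently of the number of selected factors.

Dimension matters through a different channel. Let $k$ be the smallest sparse eigenvalue, of order $\bar s$, of the cross-sectional design. BCLT hold $k$ fixed. We prove that bounded variances force $k\lesssim 1/(\bar s\log(ep/\bar s))$, so a high-dimensional theory must allow $k\to0$. Our main theorem does so. Under exact sparsity, the rate is $1/\sqrt{kT}$. We prove matching minimax lower bounds in the $\ell_2$- and $\ell_1$-norms, including the cost of approximate sparsity.

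A vanishing $k$ creates a second problem. If one factor is pervasive, as the market is, the guarantee for forward selection requires about $s/k$ factors, which is more than the data can identify. We therefore add a *pivot step*, which includes the factor whose covariances with returns are least spanned by those already selected. This reduces the requirement to about $\sqrt{s/k}$ factors. Under approximate sparsity, the resulting identification condition is necessary, up to a constant, for any estimator to reach the rate $1/\sqrt{kT}$.

The paper contributes to the literature on factor selection. Feng, Giglio, and Xiu (2020) use the Lasso for inference on a new factor. Feng, Lan, Wang, and Zhang (2026) study stepwise selection and testing of traded factors. Anatolyev and Mikusheva (2022) analyze the two-pass procedure with a fixed number of possibly weak factors. Our subject is the optimal rate for the whole vector of loadings.

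The paper also relates to sparse recovery. Kozbur (2020) obtains Lasso-type rates for forward regression in the standard linear model. Errors proportional to the total size of the noise are known under restricted isometry conditions for $\ell_1$-minimization (Candès, Romberg, and Tao, 2006) and orthogonal matching pursuit (Zhang, 2011; Cohen, Dahmen, and DeVore, 2017). We take this viewpoint from those papers, although their conditions fail when pervasive and weak factors coexist. Kelner, Koehler, Meka, and Rohatgi (2023) show that the Lasso tolerates a few large eigenvalues. Pivoting gives forward selection a comparable property.

Section 2 presents the procedures and the main theorems. Section 3 treats data-driven stopping, the bound on factor strength, and the need for pivoting. The appendices contain all proofs.

## 2 Methodology

We first describe the model and the two algorithms. We then derive their rates and show that the rates are optimal.

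**Notation.** Let $[p]=\{1,\dots,p\}$. For a matrix $A$, the symbols $A_j$ and $A_S$ denote its $j$th column and its columns in $S$. Sub-vectors are written $x_S$, and $\|x\|_0$ counts nonzero entries. For $y\in\mathbb R^N$, let $\|y\|_N=\|y\|_2/\sqrt N$. We write $x\lesssim y$ for $x=O(y)$, $x\lesssim_P y$ for $x=O_P(y)$, and "w.p.a.1" for "with probability approaching one." Limits are as $T\to\infty$. All parameters, including $N,p,s,b,\bar s,k,K$, and $V$ below, may depend on $T$.

### 2.1 Model

The excess returns $r_t\in\mathbb R^N$ and factors $f_t\in\mathbb R^p$ are stationary with finite second moments. The SDF is
$$m_t=1-\psi^\top(f_t-\mathrm E[f_t]),\qquad \mathrm E[m_tr_t]=0 .$$
Equivalently, $\mathrm E[r_t]=C\psi$, where $C=\mathrm{Cov}(r_t,f_t)\in\mathbb R^{N\times p}$. Define
$$\sigma_r^2=\frac1N\sum_{i\in[N]}\mathrm{Var}(r_{i,t}),\qquad \sigma_j^2=\mathrm{Var}(f_{t,j}),\qquad \sigma_f^2=\max_{j\in[p]}\sigma_j^2,$$
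and the sparse eigenvalue
$$\kappa(u)=\min\{\|Cx\|_N^2:\ \|x\|_2=1,\ \|x\|_0\le u\}.$$
Bars denote time averages. Hats on $C$ and on variances denote sample versions with divisor $T$.

Since $\psi^\top(f_t-\bar f)=\bar m-m_t$, the disturbance in the regression of $\bar r$ on $\widehat C$ is
$$\bar r-\widehat C\psi=\frac1T\sum_{t\in[T]}r_tm_t+(1-\bar m)\bar r. \tag{1}$$
This identity is familiar from GMM treatments of linear SDF models (Cochrane, 2005). Its importance here is that the $p$ factors enter only through the scalar $m_t$.

### 2.2 Estimation

Let $M_S$ be the projection onto the orthogonal complement of the columns of $\widehat C_S$. Both algorithms start from $S=\emptyset$, break ties arbitrarily, and skip a step if no factor is left.

**Algorithm 1 (Forward Selection, BCLT).** In each round, add to $S$ the factor $j\notin S$ that minimizes $\|M_{S\cup\{j\}}\bar r\|_2$. We call this the *fit step*.

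**Algorithm 2 (Pivoted Forward Selection).** In each round:

1. Perform the fit step.
2. Add to $S$ the factor $j\notin S$ that maximizes $\|M_S\widehat C_j\|_2/\widehat\sigma_j$, with $0/0=0$.

After $\widehat n$ rounds, either algorithm returns a set $\widehat S$. The estimator $\widehat\psi$ minimizes $\|\bar r-\widehat Cx\|_2$ over vectors $x$ supported on $\widehat S$.

*Remark 1 (Two-Pass Form).* Suppose that the sample covariance matrices of the factor sets under consideration are nonsingular. Then the fit step maximizes the Fama-MacBeth $R^2$, and $\widehat\psi$ is the two-pass estimator on $\widehat S$ (BCLT, Remarks 1 and 2). Neither algorithm changes its selections when factors are rescaled. ∎

*Remark 2 (Relation to Literature).* The pivot step is the column pivoting rule of Businger and Golub (1965). Li and Siegel (2024) analyze that rule, and separately the orthogonal greedy algorithm, through Gram-Schmidt residuals. We alternate pivot and fit steps, and we bound the residuals by the variance of returns. ∎

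### 2.3 Asymptotic Theory

Let $s\in[p]$ and $\bar s\ge1$ be integers, let $b\ge0$, and let $k,K,V,\delta_T>0$.

**Assumption 1 (Sparsity).** There is a set $S_0\subset[p]$ with $|S_0|\le s$ and $\|\psi_{S_0^c}\|_1\le b$.

Unlike BCLT, we impose no separate bound on the pricing error $C_{S_0^c}\psi_{S_0^c}$.

**Assumption 2 (Identification).** We have $\kappa(\bar s)\ge k$ and $\max_j\|C_j\|_N^2\le K$.

Necessarily $k\le K$. We allow both $k\to0$ and $K/k\to\infty$.

**Assumption 3 (Sampling Error).** We have (i) $\|\bar r-\widehat C\psi\|_N\lesssim_P\delta_T$, and (ii) $\max\{\|(\widehat C-C)x\|_N^2:\|x\|_2=1,\ \|x\|_0\le\bar s\}=o_P(k)$.

By (1) and Markov's inequality, part (i) holds with $\delta_T=T^{-1/2}$ whenever
$$\frac1N\sum_{i\in[N]}\mathrm{Var}\Big(\frac1{\sqrt T}\sum_{t}r_{i,t}m_t\Big)+\mathrm{Var}\Big(\frac1{\sqrt T}\sum_tm_t\Big)+\frac1N\sum_{i\in[N]}\mathrm E[r_{i,t}^2]\lesssim1. \tag{2}$$
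This condition leaves cross-sectional dependence unrestricted. By the triangle inequality, part (ii) holds whenever
$$\max_j\|\widehat C_j-C_j\|_N^2\lesssim_P\frac{\log(Np)}T\quad\text{and}\quad \bar s\log(Np)=o(kT). \tag{3}$$

**Assumption 4 (Variances).** We have $\widehat\sigma_r^2\widehat\sigma_f^2\le(1+o_P(1))V$.

This assumption is needed only for Algorithm 2. To measure the progress of the two algorithms after $n$ rounds, set
$$H_1(n)=\frac nK,\qquad H_2(n)=\max\Big\{\frac nK,\frac{n^2}V\Big\}.$$
We call $n$ *admissible* for Algorithm $a\in\{1,2\}$ if
$$H_a(n)\ge\frac{20s}k\quad\text{and}\quad s+(a+1)n\le\bar s. \tag{4}$$
Finally, let $\widehat\psi^\dagger$ keep the $s$ entries of $\widehat\psi$ that are largest in absolute value and set the others to zero.

**Theorem 1 (Convergence Rate).** *Let Assumptions 1–3 hold, and also Assumption 4 if $a=2$. Run Algorithm $a$ for a possibly random number of rounds $\widehat n$ that is admissible w.p.a.1. Then*
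$$\|\widehat\psi-\psi\|_2\lesssim_P\frac1{\sqrt k}\Big(\delta_T+\frac b{\sqrt{H_a(\widehat n)}}\Big).$$
*Moreover,*
$$\|\widehat\psi-\psi\|_1\le b+\sqrt{s+a\widehat n}\,\|\widehat\psi-\psi\|_2\quad\text{and}\quad\|\widehat\psi^\dagger-\psi\|_1\lesssim_P\sqrt{\frac sk}\,\delta_T+b.$$

Within the admissible range, selecting more factors never worsens the $\ell_2$ bound.

To compare with BCLT, we list the consequences of their Assumptions 1–7 that we use. Here $k$ and $K$ are constants and $\bar s_T\ge1$ is an integer.

- **(B1)** The quantities $\|\bar r-\mathrm E[r_t]\|_N$, $\|(\widehat C-C)\psi\|_N$, and $\max_{i,j}|\widehat C_{i,j}-C_{i,j}|$ are $\lesssim_P\sqrt{\log(Np)/T}$ (their Assumption 1 and Lemmas 1 and 2).
- **(B2)** $|S_0|\le\bar s_T$ and $\|\psi_{S_0^c}\|_1^2\lesssim|S_0|\log(Np)/T$.
- **(B3)** For $|S|\le3\bar s_T+1$, the eigenvalues of $C_S^\top C_S/N$ lie in $[k,K]$. The nonsingularity in Remark 1 holds w.p.a.1.
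- **(B4)** $(K/k)|S_0|\log T\le|\widehat S|\le\bar s_T$ w.p.a.1, and $|\widehat S|\lesssim_P|S_0|\log T$.
- **(B5)** $\max_i\mathrm E[r_{i,t}^2]\lesssim1$ and $\bar s_T\log(NTp)=o(T)$.

**Corollary 1 (The BCLT Estimator).** *Under (B1)–(B5), Algorithm 1 gives*
$$\|\widehat\psi-\psi\|_2\lesssim_P\sqrt{\frac{\log(Np)}T},\qquad\|\widehat\psi-\psi\|_1\lesssim_P\sqrt{\frac{|S_0|\log T\log(Np)}T}.$$
*If (2) also holds, then*
$$\|\widehat\psi-\psi\|_2\lesssim_P\sqrt{\frac{\log(NTp)}{T\log T}},\qquad\|\widehat\psi-\psi\|_1\lesssim_P\sqrt{\frac{|S_0|\log(NTp)}T}.$$
*In particular, under (2) the $\ell_2$ rate is $T^{-1/2}$ when $Np$ grows at most polynomially in $T$.*

*Remark 3 (Source of the Gain).* BCLT bound the score in the $\ell_\infty$-norm and multiply by the square root of the model size. This allows the whole disturbance to align with every selected column at once. Theorem 1 counts the disturbance only once. It also shows that $\lceil20sK/k\rceil$ factors suffice, so the factor $\log T$ in the lower bound of (B4) is unnecessary for the first $\ell_2$ rate in Corollary 1. ∎

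We next turn to optimality. Let $\mathcal P$ consist of all pairs of a distribution and a vector $\psi$ with the following properties:

- the vectors $(r_t,f_t)$ are i.i.d. Gaussian with a nonsingular covariance matrix;
- $\mathrm E[r_t]=C\psi$, and Assumptions 1 and 2 hold;
- $\sigma_r^2$, $\sigma_f^2$, and $\mathrm{Var}(m_t)$ are at most one.

Take $V=1$ and define
$$R_1=\sqrt{\frac s{kT}}+b,\qquad R_2=\frac1{\sqrt k}\Big(\frac1{\sqrt T}+\frac b{\sqrt{H_2(\bar s)}}\Big).$$

**Theorem 2 (Minimax Optimality).** *There are absolute constants $c_1\ge1$ and $c_2>0$ for which the following holds. Suppose that $s\le\min\{\bar s,kT\}$, $p\ge3\bar s+1$, and*
$$N\ge c_1\bar s\log(ep/\bar s),\qquad c_1k\le\min\Big\{K,\frac1{\bar s\log(ep/\bar s)}\Big\}. \tag{5}$$

*(i) For every estimator $\widetilde\psi$ and each $\ell\in\{1,2\}$,*
$$\sup_{\mathcal P}\mathrm P\big(\|\widetilde\psi-\psi\|_\ell\ge c_2R_\ell\big)\ge0.08.$$

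*(ii) Suppose also that $\bar s\log(Np)=o(kT)$ and $H_2(\bar s)\ge1280s/k$. Then Algorithm 2 with $\lfloor\bar s/4\rfloor$ rounds satisfies, uniformly over $\mathcal P$,*
$$\|\widehat\psi-\psi\|_2\lesssim_PR_2\quad\text{and}\quad\|\widehat\psi^\dagger-\psi\|_1\lesssim_PR_1.$$
*The same holds for Algorithm 1 if, in addition, $K\lesssim k$ and $H_1(\bar s)\ge1280s/k$.*

*Remark 4 (Necessity of the Conditions).* By Theorem 4 below, $\mathcal P$ is empty unless the restriction on $k$ in (5) holds up to a constant. Next, take $b=\sqrt{s/(kT)}$. Part (i) shows that no estimator attains the rate $1/\sqrt{kT}$ unless $H_2(\bar s)\gtrsim s/k$, that is, unless
$$\bar s\gtrsim\min\{sK/k,\sqrt{s/k}\}.$$
Up to a constant, this is what Algorithm 2 requires. We do not claim that the growth condition $\bar s\log(Np)=o(kT)$ is necessary, and we do not determine the minimax rate when it fails. For fixed $k$, it follows from the growth condition of BCLT. ∎

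## 3 Additional Results

### 3.1 A data-driven stopping rule

The admissible range depends on unknown quantities. It can be bypassed by the classical discrepancy principle: stop after the first number of rounds $\widehat n\ge0$ at which the root mean squared pricing error $\|M_S\bar r\|_N$ is at most a threshold $\lambda$.

**Theorem 3 (Stopping Rule).** *Let Assumptions 1–3 hold, and also Assumption 4 if $a=2$. Let $n$ be admissible for Algorithm $a$. Then, w.p.a.1, every threshold*
$$\lambda\ge\|\bar r-\widehat C\psi\|_N+\frac{5b}{\sqrt{H_a(n)}}$$
*yields $\widehat n\le n$ and $\|\widehat\psi-\psi\|_2\le3\lambda/\sqrt k$.*

Suppose that (2) holds and $b\lesssim\sqrt{s/(kT)}$. Then $\lambda=c/\sqrt T$ meets the requirement with probability arbitrarily close to one if $c$ is a sufficiently large constant. With that probability, the rule attains the rate $1/\sqrt{kT}$ without using $s$, $\bar s$, $k$, or $K$.

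### 3.2 Many factors cannot all be strong

**Theorem 4 (Bound on Factor Strength).** *There is an absolute constant $c_0$ such that, for every distribution with finite second moments and every integer $2\le u\le p$,*
$$\kappa(u)\le\frac{c_0\,\sigma_r^2\sigma_f^2}{u\log(ep/u)}.$$

*Remark 5 (Scope of Fixed-$k$ Asymptotics).* If factor variances are bounded, Theorem 4 with $u=2$ shows that (B3) and (B5) force $p$ to be bounded. Then (B4) forces $S_0=\emptyset$ for large $T$. Thus the BCLT theorem, and with it Corollary 1, has nontrivial content only when factor variances diverge. Theorem 1 has no such limitation. With standardized factors, its rate $1/\sqrt{kT}$ is at best of order $\sqrt{\bar s\log(ep/\bar s)/T}$. The usual price of dimension is therefore already contained in $k$, and Theorem 1 shows that it is not paid a second time. ∎

### 3.3 Pervasive factors and the need for pivoting

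Suppose that variances are bounded and $K\asymp1$. By (4) and Theorem 4, Algorithm 1 has an admissible $n$ with $\bar s\le p$ only if $s\log(ep/\bar s)\lesssim1$.

Algorithm 2 has no such restriction. The example after Lemma 6 has $\|C_j\|_N\asymp1$ for all $j$ and $\kappa(\bar s)\gtrsim1/(\bar s\log(ep/\bar s))$, which also shows that Theorem 4 is sharp. In that example, an admissible $n$ exists once $\bar s$ is a large enough multiple of $s\log p$. The next theorem shows that the difference between the algorithms is real.

**Theorem 5 (Failure without Pivoting).** *There is an i.i.d. Gaussian model, not depending on $T$, with $\|\psi\|_0=2$ and the following properties. Algorithm 2 is $\sqrt T$-consistent with a suitable fixed number of rounds. For Algorithm 1, w.p.a.1, $\|\widehat\psi-\psi\|_2\ge1$ after every round at which the cross-sectional regression is nonsingular.*

*Remark 6 (Relation to Literature).* The example uses decoy regressors, as does the bad instance for stepwise regression in Foster, Karloff, and Thaler (2015). Lin, Mirrokni, and Woodruff (2026) show, under a complexity hypothesis, that efficient sparse least squares cannot in general reduce the exponent of the condition number in the model size. Our bound $\sqrt{sV/k}$ is compatible with their result because $V$ is a trace-type quantity that can be much larger than $K$. ∎

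## References

Anatolyev, S., and A. Mikusheva (2022): "Factor Models with Many Assets: Strong Factors, Weak Factors, and the Two-Pass Procedure," *Journal of Econometrics*, 229.

Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin (2008): "A Simple Proof of the Restricted Isometry Property for Random Matrices," *Constructive Approximation*, 28.

Barron, A., A. Cohen, W. Dahmen, and R. DeVore (2008): "Approximation and Learning by Greedy Algorithms," *Annals of Statistics*, 36.

Borri, N., D. Chetverikov, Y. Liu, and A. Tsyvinski (2025): "Higher-Order Asset Pricing Factors via Forward Selection Fama-MacBeth Regression," arXiv:2503.23501, version of March 2026.

Businger, P., and G. Golub (1965): "Linear Least Squares Solutions by Householder Transformations," *Numerische Mathematik*, 7.

Candès, E., J. Romberg, and T. Tao (2006): "Stable Signal Recovery from Incomplete and Inaccurate Measurements," *Communications on Pure and Applied Mathematics*, 59.

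Cochrane, J. (2005): *Asset Pricing*, Princeton University Press.

Cohen, A., W. Dahmen, and R. DeVore (2017): "Orthogonal Matching Pursuit under the Restricted Isometry Property," *Constructive Approximation*, 45.

Feng, G., S. Giglio, and D. Xiu (2020): "Taming the Factor Zoo: A Test of New Factors," *Journal of Finance*, 75.

Feng, G., W. Lan, H. Wang, and J. Zhang (2026): "Selecting and Testing Asset Pricing Models: A Stepwise Approach," arXiv:2601.10279.

Foster, D., H. Karloff, and J. Thaler (2015): "Variable Selection Is Hard," *Conference on Learning Theory*.

Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2023): "Feature Adaptation for Sparse Linear Regression," arXiv:2305.16892.

Kozbur, D. (2020): "Analysis of Testing-Based Forward Model Selection," *Econometrica*, 88.

Li, Y., and J. Siegel (2024): "Entropy-Based Convergence Rates of Greedy Algorithms," *Mathematical Models and Methods in Applied Sciences*, 34.

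Lin, H., V. Mirrokni, and D. Woodruff (2026): "The Condition-Number Barrier in Sparse Least Squares," arXiv:2608.02588.

Oliveira, R. (2016): "The Lower Tail of Random Quadratic Forms with Applications to Ordinary Least Squares," *Probability Theory and Related Fields*, 166.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Zhang, T. (2011): "Sparse Recovery with Orthogonal Matching Pursuit under RIP," *IEEE Transactions on Information Theory*, 57.

# Appendices

Appendix A proves the upper bounds. Appendices B, C, and D prove Theorems 2, 4, and 5. Appendix E collects the constructions used in the examples.

## A Proofs of Theorem 1, Corollary 1, and Theorem 3

Write $A=\widehat C/\sqrt N$, $y=\bar r/\sqrt N$, and $\eta=y-A\psi$. Let $J_i$ be the selected set after $i$ rounds, with $J_0=\emptyset$. Let $x_i$ be the least squares estimator supported on $J_i$, and let $\rho_i=y-Ax_i$. We begin with three deterministic lemmas.

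**Lemma 1.** *For Algorithm 2 and every $i\ge0$,*
$$\max_j\|M_{J_i}A_j\|_2^2\le\frac{\widehat\sigma_r^2\widehat\sigma_f^2}{i+1}.$$

*Proof.* Let $\pi(S)=\max_j\|M_SA_j\|_2^2/\widehat\sigma_j^2$, which does not increase as $S$ grows. We may assume that $\pi(J_i)>0$. For $l\le i$, let $j_l$ be the pivot of round $l$, and let $I_l$ be the selected set just before that pivot. Let $I_{i+1}=J_i$, and let $j_{i+1}$ attain $\pi(J_i)$. Define
$$w_l=\frac{M_{I_l}A_{j_l}}{\|M_{I_l}A_{j_l}\|_2},\qquad l\in[i+1].$$
These vectors are orthonormal: $w_l$ is orthogonal to the columns of $A_{I_l}$, and every earlier $w_{l'}$ lies in their span.

Let $\widehat\Omega$ be the sample covariance matrix of $r_t/\sqrt N$, whose trace is $\widehat\sigma_r^2$. The number $w_l^\top A_{j_l}$ is the sample covariance between $w_l^\top r_t/\sqrt N$ and $f_{t,j_l}$. By the Cauchy-Schwarz inequality,
$$\pi(J_i)\le\pi(I_l)=\frac{(w_l^\top A_{j_l})^2}{\widehat\sigma_{j_l}^2}\le w_l^\top\widehat\Omega w_l.$$
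Summing over $l$ gives $(i+1)\pi(J_i)\le\widehat\sigma_r^2$, which implies the claim. ∎

The next lemma uses Maurey's sampling argument, as in the transfer principle of Oliveira (2016), with a correction on the selected set.

**Lemma 2.** *Let Assumption 1 hold, and let $J\subset[p]$ satisfy $\max_j\|M_JA_j\|_2^2\le D$. Let $n\ge1$ and $\mu>0$ be such that $\|Ah\|_2^2\ge\mu\|h\|_2^2$ whenever $\|h\|_0\le s+|J|+n$. Then every $x$ supported on $J$ satisfies*
$$\mu\|\psi-x\|_2^2\le\|A(\psi-x)\|_2^2+Db^2/n.$$

*Proof.* Let $z$ equal $\psi$ outside $S_0$ and zero on $S_0$. The claim is immediate if $z=0$. Otherwise, let $\widetilde z$ be the average of $n$ independent vectors, each equal to $\|z\|_1\mathrm{sign}(z_j)$ times the $j$th coordinate vector with probability $|z_j|/\|z\|_1$. Taking expectations over these draws only,
$$\mathrm E[\widetilde z]=z,\qquad \mathrm E\|M_JA(\widetilde z-z)\|_2^2\le Db^2/n.$$
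Let $w$ be supported on $J$, with $w_J=-(A_J^\top A_J)^{-1}A_J^\top A(\widetilde z-z)$, and set $h=\psi-x+(\widetilde z-z)+w$. Then $\|h\|_0\le s+|J|+n$, $\mathrm E[h]=\psi-x$, and
$$Ah=A(\psi-x)+M_JA(\widetilde z-z).$$
The last term has mean zero. Jensen's inequality therefore gives
$$\mu\|\psi-x\|_2^2\le\mu\mathrm E\|h\|_2^2\le\mathrm E\|Ah\|_2^2\le\|A(\psi-x)\|_2^2+Db^2/n.\qquad∎$$

For constant $D_i$, the next lemma combines two known types of guarantee: step counts that do not depend on the accuracy (Zhang, 2011) and $\ell_1$ approximation bounds (Barron, Cohen, Dahmen, and DeVore, 2008). We claim no novelty for that case. We need a version in which $D_i$ may decrease.

**Lemma 3.** *Let Assumption 1 hold. Let $D_0\ge\dots\ge D_{n-1}>0$ satisfy $\max_j\|M_{J_i}A_j\|_2^2\le D_i$, and set $H=\sum_{i<n}1/D_i$. Suppose that, for some $\mu>0$, we have $H\ge8s/\mu$ and $\|Ah\|_2^2\ge\mu\|h\|_2^2$ whenever $\|h\|_0\le s+|J_n|+n$. Then*
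$$\mu\|\psi-x_i\|_2^2\le\|A(\psi-x_i)\|_2^2+b^2/H\quad\text{for all }i\le n, \tag{6}$$
$$\|\rho_n\|_2^2\le\|\eta\|_2^2+11b^2/H. \tag{7}$$

*Proof.* Lemma 2 with $J=J_n$ and $D=D_{n-1}$ gives (6), because $H\le n/D_{n-1}$.

For (7), define
$$g_i=\max_j|A_j^\top\rho_i|,\qquad\Delta_i=\|\rho_i\|_2^2-\|\eta\|_2^2-\frac{b^2}H,\qquad\Phi(\tau)=\sum_{j\in[p]}\big(2\tau|\psi_j|-\mu\psi_j^2\big)_+ .$$
Expand $\eta=\rho_i-A(\psi-x_i)$ and use $A_{J_i}^\top\rho_i=0$ together with (6). This gives
$$\Delta_i=2\rho_i^\top A(\psi-x_i)-\|A(\psi-x_i)\|_2^2-\frac{b^2}H\le\sum_{j\notin J_i}\big(2g_i|\psi_j|-\mu\psi_j^2\big)\le\Phi(g_i). \tag{8}$$
Adding a factor $j$ with $M_{J_i}A_j\ne0$ lowers the residual sum of squares by $(A_j^\top\rho_i)^2/\|M_{J_i}A_j\|_2^2$. The fit step takes the largest such reduction, and a pivot step cannot raise the residual sum of squares. Hence
$$\Delta_i-\Delta_{i+1}\ge g_i^2/D_i. \tag{9}$$

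Fix $\gamma>4b/H$ and suppose that $\Delta_n>\Phi(\gamma)$. The function $\Phi$ is continuous, piecewise linear, and strictly increasing where it is positive. By (8), for each $i\le n$ there is a unique $\tau_i\in(\gamma,g_i]$ with $\Phi(\tau_i)=\Delta_i$. These numbers satisfy $\tau_0\ge\dots\ge\tau_n$. By (9),
$$\frac1{D_i}\le\frac{\Phi(\tau_i)-\Phi(\tau_{i+1})}{\tau_i^2}\le\int_{\tau_{i+1}}^{\tau_i}\frac{\Phi'(\tau)}{\tau^2}\,d\tau.$$
Sum over $i<n$, and treat the indices in $S_0$ and $S_0^c$ separately:
$$H\le\int_\gamma^\infty\frac{\Phi'(\tau)}{\tau^2}\,d\tau=\sum_{j\in[p]}\frac{2|\psi_j|}{\max\{\gamma,\mu|\psi_j|/2\}}\le\frac{4s}\mu+\frac{2b}\gamma<H.$$
This is a contradiction. Therefore $\Delta_n\le\Phi(\gamma)\le s\gamma^2/\mu+2\gamma b$. Letting $\gamma\downarrow4b/H$ and using $s/\mu\le H/8$ gives $\Delta_n\le10b^2/H$, which is (7). ∎

**Proof of Theorem 1.** Let $\mathcal E$ be the event on which

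- $\|Ah\|_2^2\ge0.9k\|h\|_2^2$ whenever $\|h\|_0\le\bar s$;
- $\max_j\|A_j\|_2^2\le1.1K$;
- if $a=2$, also $\widehat\sigma_r^2\widehat\sigma_f^2\le1.1V$.

By the assumptions and $k\le K$, this event occurs w.p.a.1.

Work on $\mathcal E$ and take any admissible $n$. Set $\mu=0.9k$. Set $D_i=1.1K$ if $a=1$, and $D_i=1.1\min\{K,V/(i+1)\}$ if $a=2$. The second choice is valid by Lemma 1. By (4),
$$H\ge H_a(n)/2.2\ge8s/\mu,\qquad s+|J_n|+n\le\bar s.$$
Thus Lemma 3 applies. Since $A(\psi-x_i)=\rho_i-\eta$, it yields
$$\|\rho_n\|_2\le\|\eta\|_2+\frac{5b}{\sqrt{H_a(n)}}, \tag{10}$$
$$\sqrt{0.9k}\,\|x_i-\psi\|_2\le\|\rho_i\|_2+\|\eta\|_2+\frac{2b}{\sqrt{H_a(n)}}\quad\text{for all }i\le n. \tag{11}$$
These bounds hold on $\mathcal E$ for all admissible $n$ simultaneously. Taking $i=n=\widehat n$, we obtain, w.p.a.1,
$$\|\widehat\psi-\psi\|_2\le\frac1{\sqrt k}\Big(3\|\bar r-\widehat C\psi\|_N+\frac{8b}{\sqrt{H_a(\widehat n)}}\Big).$$
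Assumption 3(i) gives the first claim. The second follows from the Cauchy-Schwarz inequality on $\widehat S\cup S_0$ and Assumption 1 on its complement.

For the third claim, let $I$ index the $s$ retained entries. Since $\|\widehat\psi_{S_0}\|_1\le\|\widehat\psi_I\|_1$,
$$\|\psi_{I^c}\|_1\le b+\|\psi_{S_0}\|_1-\|\psi_I\|_1\le b+2\sqrt s\,\|\widehat\psi-\psi\|_2.$$
Hence $\|\widehat\psi^\dagger-\psi\|_1\le b+3\sqrt s\,\|\widehat\psi-\psi\|_2$. Combine this with the first claim and $kH_a(\widehat n)\ge20s$. ∎

**Proof of Corollary 1.** If $S_0=\emptyset$, then (B2) and (B4) give $\psi=\widehat\psi=0$. Otherwise, take
$$s=|S_0|,\qquad b=\|\psi_{S_0^c}\|_1,\qquad\bar s=3\bar s_T+1,\qquad\widehat n=|\widehat S|.$$
Assumptions 1 and 2 hold by (B2) and (B3). By (B1), (B5), and (3), Assumption 3 holds with $\delta_T=\sqrt{\log(Np)/T}$. Under (2), it holds with $\delta_T=T^{-1/2}$.

By (B4), w.p.a.1, $H_1(\widehat n)\ge s\log T/k$ and $s+2\widehat n\le\bar s$. Thus $\widehat n$ is admissible w.p.a.1, and
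$$\frac{b^2}{H_1(\widehat n)}\lesssim_P\frac{\log(Np)}{T\log T}.$$
All four bounds now follow from Theorem 1 and $\widehat n\lesssim_Ps\log T$. ∎

**Proof of Theorem 3.** On $\mathcal E$, (10) gives $\|\rho_n\|_2\le\lambda$, so $\widehat n\le n$. Then (11) with $i=\widehat n$ gives $\sqrt{0.9k}\,\|\widehat\psi-\psi\|_2\le2\lambda$. ∎

## B Proof of Theorem 2

**Part (i).** We construct one design and then bound the two terms of $R_\ell$ separately.

*Step 1: The design.* Set
$$q=2\bar s,\qquad K'=\min\Big\{K,\frac1{32q}\Big\},\qquad\theta=\sqrt{\frac{6k}{qK'}}.$$
Let $G$ consist of $p-q-1\ge\bar s$ columns of the matrix in Lemma 6, and let $d$ be its number of rows. With $\mathbf 1_q$ denoting a column of ones, define the block diagonal matrices
$$B=\mathrm{diag}\big(G,\ [\theta\mathbf 1_q,\ I_q]\big),\qquad\Lambda=\mathrm{diag}\big(8\sqrt k\,I_d,\ 4\sqrt{K'}\,I_q\big).$$
If $c_1$ is large enough, (5) implies $6k\le K'$, $64kd\le1/2$, and $N\ge d+q$. Then the columns of $B$ have norm at most one and $\mathrm{tr}(\Lambda^2)\le1$, so Lemma 4 applies.

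Split $x\in\mathbb R^p$ into a first block $x'$ and a second block $(x_0,x_1,\dots,x_q)$. Then
$$\|Cx\|_N^2=4k\|Gx'\|_2^2+K'\sum_{i\in[q]}(x_i+\theta x_0)^2.$$
By Lemmas 5 and 6, this is at least $k\|x\|_2^2$ when $\|x\|_0\le\bar s$. The squared column norms $\|C_j\|_N^2$ are at most $4k$ in the first block and equal $6k$ or $K'$ in the second. Hence Assumption 2 holds.

*Step 2: Sampling error.* We use Assouad's hypercube method. Let $J$ be a set of $s$ indices in the first block, and let $\alpha=(8skT)^{-1/2}$. Draw $\psi_J$ uniformly from $\{-\alpha,\alpha\}^s$ and set the other loadings to zero. To the returns in Lemma 4, add $C_J\zeta_t$, where the $\zeta_t$ are i.i.d. $N(0,I_s/(8sk))$ and independent of everything else.

This addition leaves $C$ unchanged and raises $\sigma_r^2$ by at most $1/2$. Also, $\mathrm{Var}(m_t)\le\|\psi\|_1^2=s/(8kT)\le1$. Every resulting model is therefore in $\mathcal P$.

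The data are a function of $(\psi_J+\zeta_t)_{t\le T}$ and of variables independent of $(\psi,\zeta)$. Even if all these variables were observed, the Bayes rule for the sign of $\psi_j$ would be the sign of $\psi_j+\bar\zeta_j$, where $\bar\zeta_j\sim N(0,\alpha^2)$. Every rule thus errs with probability at least $\mathrm P(N(0,1)>1)>0.158$.

Let $W$ be the fraction of $j\in J$ with $|\widetilde\psi_j-\psi_j|\ge\alpha$. Then
$$0.158<\mathrm E[W]\le0.08+0.92\,\mathrm P(W\ge0.08),$$
so $\mathrm P(W\ge0.08)>0.08$ for at least one value of $\psi$. On the event $W\ge0.08$,
$$\|\widetilde\psi-\psi\|_2\ge\frac{0.1}{\sqrt{kT}},\qquad\|\widetilde\psi-\psi\|_1\ge0.028\sqrt{\frac s{kT}}.$$

*Step 3: Approximation error.* Compare $\psi^0=0$ with the vector $\psi^1$ whose first block is zero and whose second block is $(b/q)(1/\theta,-1,\dots,-1)$. Both satisfy Assumption 1. Since $B\psi^1=0$, they generate the same distribution in Lemma 4. Under $\psi^1$ we have $\mathrm{Var}(m_t)=\epsilon^2\|\psi^1\|_2^2/4$, which is at most one for small $\epsilon$. Both models are then in $\mathcal P$. Moreover,
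$$\|\psi^1\|_1\ge b,\qquad\|\psi^1\|_2\ge\frac b{q\theta}=b\sqrt{\frac{K'}{6kq}}\ge\frac b{\sqrt{768\,kH_2(\bar s)}}.$$
By the triangle inequality, in one of the two models the $\ell$-norm error is at least $\|\psi^1\|_\ell/2$ with probability at least $1/2$.

Each $R_\ell$ is at most twice the larger of its two terms, so Steps 2 and 3 prove part (i).

**Part (ii).** Take any sequence of models in $\mathcal P$. We have
$$|\mathrm E[r_{i,t}]|=|\mathrm{Cov}(r_{i,t},m_t)|\le\mathrm{Var}(r_{i,t})^{1/2}.$$
Gaussian moment formulas then give $\mathrm E[r_{i,t}^4]\le10\,\mathrm{Var}(r_{i,t})^2$ and $\mathrm E[m_t^4]\le10$. Hence $\mathrm{Var}(r_{i,t}m_t)\le10\,\mathrm{Var}(r_{i,t})$, and (2) holds.

Since $k\le1$, we have $\log(Np)=o(T)$. Bernstein's inequality for products of Gaussian variables and a union bound give
$$\max_{i,j}\frac{|\widehat C_{i,j}-C_{i,j}|}{\mathrm{Var}(r_{i,t})^{1/2}}\lesssim_P\sqrt{\frac{\log(Np)}T}.$$
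They also show that all ratios of sample to population variances tend to one uniformly. Thus (3) holds, and Assumptions 3 and 4 hold with $\delta_T=T^{-1/2}$ and $V=1$.

By (5), $kH_2(\bar s)\le\bar s$, so $\bar s\ge1280s$. The number $n=\lfloor\bar s/4\rfloor$ therefore satisfies $n\ge\bar s/8$ and $s+3n\le\bar s$. Also,
$$H_a(n)\ge H_a(\bar s)/64\ge20s/k,$$
so $n$ is admissible. Theorem 1 gives the claim for Algorithm 2. For Algorithm 1, it remains to note that $K\lesssim k$ implies $H_2(\bar s)\le\bar s/k\lesssim H_1(\bar s)$. ∎

## C Proof of Theorem 4

We use Sudakov's inequality (Vershynin, 2018, Section 7.4). It states that if $(Z_x)_{x\in\mathcal X_0}$ is a finite centered Gaussian family with $\mathrm E(Z_x-Z_{x'})^2\ge\epsilon^2$ for all $x\ne x'$, then $\mathrm E\max_xZ_x\ge c\epsilon\sqrt{\log|\mathcal X_0|}$ for an absolute constant $c>0$.

Let $q=\lfloor u/2\rfloor$ and $L=2\lfloor p/q\rfloor\ge4$. Choose $q$ disjoint blocks of $L/2$ indices. Let $\mathcal X$ consist of the $L^q$ vectors that have one entry equal to $\pm1$ in each block and zeros elsewhere. Averaging over signs shows that the mean of $\mathrm{Var}(x^\top f_t)$ over $\mathcal X$ is at most $q\sigma_f^2$. Hence at least $L^q/2\ge L^{q/2}$ of these vectors satisfy
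$$\mathrm{Var}(x^\top f_t)\le2q\sigma_f^2. \tag{12}$$

The number of vectors in $\mathcal X$ that differ from a given one in at most $q/8$ blocks is
$$\sum_{i\le q/8}\binom qi(L-1)^i\le L^{q/4}\Big(1+\frac{L-1}{L^2}\Big)^q\le L^{q/4}\Big(\frac{19}{16}\Big)^q\le L^{3q/8},$$
where the last step uses $(19/16)^8<4$. Greedy selection therefore yields a set $\mathcal X_0$ of at least $L^{q/8}$ vectors that satisfy (12) and differ pairwise in more than $q/8$ blocks. Distinct $x,x'\in\mathcal X_0$ have $\|x-x'\|_2^2\ge q/4$ and $\|x-x'\|_0\le u$.

Let $w\sim N(0,I_N/N)$ and $Z_x=w^\top Cx$. Then
$$\mathrm E(Z_x-Z_{x'})^2=\|C(x-x')\|_N^2\ge\kappa(u)q/4.$$
For fixed $w$, the number $Z_x$ is the covariance between $w^\top r_t$ and $x^\top f_t$. By (12) and the Cauchy-Schwarz inequality,
$$\max_{x\in\mathcal X_0}Z_x\le\big(w^\top\mathrm{Var}(r_t)w\big)^{1/2}\sqrt{2q}\,\sigma_f.$$
The expectation of the right-hand side is at most $\sqrt{2q}\,\sigma_r\sigma_f$. Sudakov's inequality now gives
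$$c^2\,\frac{\kappa(u)q}4\cdot\frac{q\log L}8\le2q\sigma_r^2\sigma_f^2.$$
Since $q\ge u/3$ and $L^2\ge4p/q\ge ep/u$, the theorem follows. ∎

## D Proof of Theorem 5

Let $d$ be a large fixed even integer, and set $N=d+1$, $p=d+2$, and $\psi=(-1,1,0,\dots,0)^\top$. Let $\mathbf e_0,\dots,\mathbf e_d$ be the coordinate vectors of $\mathbb R^N$. Apply Lemma 4 with $d+1$ rows, $U=I_N$, $\epsilon=1$, and
$$\Lambda=\frac1{\sqrt2}\mathrm{diag}(1,d^{-1/2}I_d),\qquad B=\frac12\Big[\mathbf e_0,\ \mathbf e_0+d^{-1/2}\sum_{i\in[d]}\mathbf e_i,\ \mathbf e_1,\dots,\mathbf e_d\Big].$$
With $w=d^{-1}\sum_{i\in[d]}\mathbf e_i$, we get
$$\sqrt{128/N}\,C=\big[\mathbf e_0,\ \mathbf e_0+w,\ d^{-1/2}\mathbf e_1,\dots,d^{-1/2}\mathbf e_d\big],\qquad\sqrt{128/N}\,\mathrm E[r_t]=w.$$

*Algorithm 2.* Let $\|x\|_0\le d/2$. By Lemma 5 and $x_1^2\le2(x_1+x_2)^2+2x_2^2$,
$$128\|Cx\|_N^2=(x_1+x_2)^2+\frac1d\sum_{i\in[d]}\Big(x_{i+2}+\frac{x_2}{\sqrt d}\Big)^2\ge(x_1+x_2)^2+\frac1{6d}\sum_{j\ge2}x_j^2\ge\frac{\|x\|_2^2}{18d}.$$
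The model is fixed, so Assumptions 1–4 hold with
$$s=2,\quad b=0,\quad\bar s=d/2,\quad k=1/(2304d),\quad K=V=1,\quad\delta_T=T^{-1/2}.$$
For large $d$, the number $n=\lceil304\sqrt d\rceil$ is admissible. Theorem 1 gives $\sqrt T$-consistency.

*Algorithm 1.* Consider the population regression in the scaling above. Suppose that the selected set consists of $l<d$ of the factors $3,\dots,p$. The residual sum of squares is then $v=(d-l)/d^2\le1/d$. Adding one more factor reduces it by

- $0$ for factor 1;
- $v^2/(1+v)<d^{-2}$ for factor 2;
- $d^{-2}$ for any other unselected factor.

There are finitely many such sets, and each reduction is continuous in $(\bar r,\widehat C)$ at the population value. Hence, w.p.a.1, the first $d$ rounds select the factors $3,\dots,p$. Every selected set of size at most $N=d+1$ then omits factor 1 or factor 2, so $\|\widehat\psi-\psi\|_2\ge1$. With more than $N$ factors, the regression is singular. ∎

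## E Technical Lemmas

**Lemma 4.** *Let $B\in\mathbb R^{d\times p}$ have columns of norm at most one, and let $\Lambda$ be diagonal with $\mathrm{tr}(\Lambda^2)\le1$. Let $U\in\mathbb R^{N\times d}$ have orthonormal columns, and let $\psi\in\mathbb R^p$ and $\epsilon\in(0,1]$. For independent standard Gaussian vectors $\omega_t,\xi_t,\nu_t$, set*
$$C=\frac{\sqrt N\,U\Lambda B}4,\qquad f_t=\frac{B^\top\omega_t+\epsilon\xi_t}2,\qquad r_t=C\psi+\frac{\sqrt N\,U\Lambda\omega_t+\nu_t}2.$$
*Then $(r_t,f_t)$ has a nonsingular covariance matrix, $\mathrm{Cov}(r_t,f_t)=C$, $\|Cx\|_N=\|\Lambda Bx\|_2/4$, and $\sigma_r^2,\sigma_f^2\le1/2$.*

*Proof.* The independent terms $\xi_t$ and $\nu_t$ ensure nonsingularity. The formulas involving $C$ follow from independence and $U^\top U=I_d$. Finally, $\sigma_r^2=(\mathrm{tr}(\Lambda^2)+1)/4$ and $\sigma_j^2=(\|B_j\|_2^2+\epsilon^2)/4$. ∎

**Lemma 5.** *Let $\theta>0$ satisfy $q\theta^2\le1$, and suppose that at least $q/2$ of the numbers $x_1,\dots,x_q$ are zero. Then, for every $x_0$,*
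$$\sum_{i\in[q]}(x_i+\theta x_0)^2\ge\frac{q\theta^2}6\sum_{i=0}^qx_i^2.$$

*Proof.* Denote the left-hand side by $W^2$, with $W\ge0$. The zero entries give $W^2\ge q\theta^2x_0^2/2$. The triangle inequality on the nonzero entries gives
$$\Big(\sum_{i\in[q]}x_i^2\Big)^{1/2}\le W+\theta|x_0|\sqrt{q/2}\le2W.$$
Thus $\sum_{i=0}^qx_i^2\le4W^2+2W^2/(q\theta^2)\le6W^2/(q\theta^2)$. ∎

The last lemma is the restricted isometry theorem for random matrices, after rescaling.

**Lemma 6 (Baraniuk, Davenport, DeVore, and Wakin, 2008).** *There is an absolute constant $c_3$ such that, for all $1\le\bar s\le p$, some matrix $G\in\mathbb R^{d\times p}$ with $d\le c_3\bar s\log(ep/\bar s)$ satisfies $\|x\|_2/2\le\|Gx\|_2\le\|x\|_2$ whenever $\|x\|_0\le\bar s$.*

To obtain the example in Section 3.3, place a row of ones above $G$ and divide the result by $\sqrt2$ to form $B$. Take $\Lambda=2^{-1/2}\mathrm{diag}(1,d^{-1/2}I_d)$ and $N\ge d+1$. Lemma 4 then gives
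$$64\|Cx\|_N^2=\Big(\sum_jx_j\Big)^2+\frac{\|Gx\|_2^2}d.$$
Hence $1/64\le\|C_j\|_N^2\le1/32$ for every $j$, and $\kappa(\bar s)\ge1/(256d)$.
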